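# How Much Must the Surrogate Reveal in Quantile Regression With Measurement Error?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how little a surrogate may reveal about $d$ continuous covariates if their regression quantiles are to remain identified. As in Wei and Carroll (2009), the model is linear at every quantile level and the joint law of covariates and surrogate is known. Suppose that the covariate density is smooth and positive at a corner of its support, the slopes lie in a compact positive box, and the response at the corner is continuously distributed and bounded below. Then a surrogate with only $d+1$ values identifies the whole coefficient process, under a smoothness and rank condition at that corner. For a smooth positive covariate density on a cube, and a class of such models with smoothness $s>1$, the minimax rate in integrated absolute error is $n^{-s/(2s+2d-1)}$. This holds for normal measurement errors, and the rate is unchanged when each measurement, with independent errors, is reduced to one bit. Finally, a single exponential covariate needs no surrogate at all, provided that the response at covariate value zero is continuously distributed and has an everywhere finite moment generating function.

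**Keywords:** Dichotomization; Identification; Measurement error; Minimax rate; Regression quantiles; Unlinked regression

## 1. INTRODUCTION AND MOTIVATION

Quantile regression (Koenker and Bassett 1978) describes how covariates act on each part of a response distribution. When the covariates $\mathbf x$ are seen only through a surrogate $\mathbf w$, Wei and Carroll (2009) proposed to assume linearity at every level, to take the law of $\mathbf x$ given $\mathbf w$ as known or separately estimable, and to solve estimating equations for all levels at once. Their theory assumes that the population equations have a unique root. It does not say how informative $\mathbf w$ must be for this to be possible.

Surrogates are often coarse, for example a misclassified category or a noisy indicator that a threshold was exceeded. In mean regression this is no obstacle, because $d+1$ group means give linear equations for $d+1$ coefficients, an idea that goes back to Wald (1940). Quantiles cannot be averaged in this way, and the unknown is now a curve. This paper studies how coarse the surrogate can be, and what coarseness costs.

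Earlier work uses richer measurements. Schennach (2008) and Hu and Schennach (2008) identify nonparametric quantile functions from instruments, through Fourier inversion or completeness. Firpo, Galvao, and Song (2017) use replicates. Wang, Stefanski, and Zhu (2012) and Li, Ma, and Wang (2026) treat one level with additive errors of a specified form. None of these approaches covers a continuous covariate with a finite-valued surrogate. Hausman et al. (2021) exploit linearity at all levels, but for errors in the response. Discrete instruments can identify nonseparable models when the regressor is observed (Torgovitsky 2015; D'Haultfœuille and Février 2015). When response and covariates are never linked, the available results include bounds on linear projections (D'Haultfœuille, Gaillac, and Maurel 2025) and identification under additive noise of fixed law (Azadkia and Balabdaoui 2024; Balabdaoui, Slawski, and Steffani 2025).

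We work with the model

$$
y=a(U)+\mathbf b(U)^\top\mathbf x,\qquad U\sim\text{Uniform}(0,1)\ \text{independent of }(\mathbf x,\mathbf w),\tag{1}
$$

where $\mathbf x\in\mathbb R^d$, and $a(\tau)+\mathbf b(\tau)^\top\mathbf x$ is nondecreasing in $\tau$ on the support of $\mathbf x$. This is the linear quantile model at all levels, together with surrogacy. Write $\beta=(a,\mathbf b)$, and let $P_\beta$ be the law of the observed pair $(y,\mathbf w)$. The law $G$ of $(\mathbf x,\mathbf w)$ is known unless stated otherwise. Curves that agree for almost every $\tau$ are regarded as equal.

Section 2 gives conditions under which $d+1$ surrogate values identify $\beta$, and a setting in which no surrogate is needed. Section 3 defines an estimator, and Section 4 finds the minimax rate. Section 5 checks the assumptions for particular surrogates, and Section 6 discusses limitations. Proofs are in the Appendix.

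## 2. IDENTIFICATION

### 2.1 Preliminaries

For a bounded function $t$, put $m_t(\mathbf x)=E\{t(\mathbf w)\mid\mathbf x\}$. The data determine

$$
E\{t(\mathbf w)I(y\le z)\}=E\{m_t(\mathbf x)\,\mathrm{pr}(y\le z\mid\mathbf x)\}.\tag{2}
$$

If $\mathbf w$ has finitely many values, then for each $z$ we see only finitely many averages of $\mathrm{pr}(y\le z\mid\cdot)$. Inversion at a fixed $z$ is therefore impossible, and different values of $z$ must be combined.

Let $\nu$ be the law of $a(U)$, with distribution function $F$. If $a$ is strictly increasing, then $\mathbf b(\tau)=B\{a(\tau)\}$ with $B=\mathbf b\circ F$, so $(\nu,B)$ determines $\beta$.

To see the idea, take $d=1$ and a positive slope. Suppose that $x\ge0$ has a constant density near zero, and that $m_t(x)=x$. Near the lower end of the response distribution, the second derivative of (2) for the constant function $1$ is proportional to $\nu/B$. The third derivative for $t$ is proportional to $\nu/B^2$. Together they give the lowest quantile lines. Their contribution to (2) can then be subtracted and the step repeated.

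### 2.2 Identification From a Corner

**Assumption 1.** The covariate lies in $[0,\infty)^d$. On some cube $[0,r]^d$ its law has a $C^\infty$ density $f$, with $f(\mathbf 0)>0$.

**Assumption 2.** The intercept $a$ is strictly increasing and bounded below. The slope $\mathbf b$ takes values in a fixed box $\mathcal B=\prod_i[b_i^-,b_i^+]$, where $0<b_i^-<b_i^+<\infty$.

**Remark 1.** Strict monotonicity of $a$ means that the response at $\mathbf x=\mathbf 0$ has no atoms. No smoothness of $\beta$ is required. The law of $\mathbf x$ is arbitrary away from the corner.

**Assumption 3.** There are bounded functions $t_1,\dots,t_J$ such that each $m_j=m_{t_j}$ is $C^\infty$ on $[0,r]^d$ and
$$m_j(\mathbf x)=H_j(\mathbf x)+O(|\mathbf x|^{q_j+1}),$$
where $H_j$ is a homogeneous polynomial of degree $q_j\ge1$. For independent standard exponential variables $Z_i$, let
$$\Lambda_j(\mathbf b)=E\,H_j(Z_1/b_1,\dots,Z_d/b_d).$$
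The map $\Lambda=(\Lambda_1,\dots,\Lambda_J)$ satisfies $|\Lambda(\mathbf b)-\Lambda(\mathbf b')|\ge c|\mathbf b-\mathbf b'|$ on $\mathcal B$, for some $c>0$.

**Remark 2.** Suppose that $\mathbf w$ has finitely many values, with a smooth probability vector $\pi(\mathbf x)$ whose Jacobian at $\mathbf 0$ has rank $d$. This is possible with $d+1$ values. The entries of $\pi(\mathbf 0)$ sum to one and those of each $\partial_i\pi(\mathbf 0)$ sum to zero, so these $d+1$ vectors are linearly independent. We can therefore choose $t_j$ with $H_j(\mathbf x)=x_j$. Then $\Lambda_j=1/b_j$, and Assumption 3 holds.

**Theorem 1.** *Let Assumptions 1 and 3 hold, and let $\beta$ and $\tilde\beta$ satisfy Assumption 2.*

*(a) If $P_\beta$ and $P_{\tilde\beta}$ agree on $\{y<y_0\}$, where $y_0\le\infty$, then $\beta(\tau)=\tilde\beta(\tau)$ for almost every $\tau$ with $a(\tau)<y_0$. In particular, $P_\beta$ determines $\beta$.*

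*(b) Suppose that $\mathbf x$ has a density $f$ on the whole orthant, and that $f,m_1f,\dots,m_Jf$ are restrictions of Schwartz functions. Then (a) remains true when boundedness below is replaced, for both curves, by $Ee^{-ca(U)}<\infty$ for all $c>0$.*

Part (a) also shows that a level can be identified without reference to higher levels. Part (b) allows normal tails.

### 2.3 The Case That There Is No Surrogate

Suppose that $\mathbf x$ is bounded and independent of $\mathbf w$. Then identification fails. Let $\varepsilon$ be a bounded variable with a density, let $\mathbf x'$ be a copy of $\mathbf x$, all independent, and take $\mathbf b\ne\tilde{\mathbf b}$ in $\mathcal B$. The two expressions

$$
(\varepsilon+\tilde{\mathbf b}^\top\mathbf x')+\mathbf b^\top\mathbf x
\qquad\text{and}\qquad
(\varepsilon+\mathbf b^\top\mathbf x')+\tilde{\mathbf b}^\top\mathbf x
$$

define models that satisfy Assumption 2, have different slopes, and give the same $P_\beta$. For one bounded covariate, the two values in Remark 2 are thus the minimum.

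One might expect the same for every covariate law, since one distribution function would have to determine two unknown functions. This expectation is false.

**Theorem 2.** *Let $d=1$ and let $x$ be standard exponential. Among all models (1) in which $a$ is strictly increasing and $Ee^{ca(U)}<\infty$ for every real $c$, the marginal law of $y$ determines $\beta$.*

**Remark 3.** Noncrossing forces $b$ to be nondecreasing, but it may be unbounded, change sign, or vanish on an interval. The class contains every model $y=\beta_1+\beta_2x+(\gamma_1+\gamma_2x)\varepsilon$ with normal $\varepsilon$, $\gamma_1>0$ and $\gamma_2\ge0$. The tail condition cannot be dropped, because $b\equiv0$ would then always fit. The result is reminiscent of the identifiability of normal mixtures along a curve (Bruni and Koch 1985). Azadkia and Balabdaoui (2024) used the singularity of a moment generating function to identify constant slopes from unlinked data.

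## 3. ESTIMATION METHOD

### 3.1 Preliminaries

From now on $\mathbf x$ lies in $\mathcal X=[0,1]^d$. Fix $s>1$ and $L<\infty$. Let $\Theta$ be the class of curves $a=F^{-1}$, $\mathbf b=B\circ a$ such that $F(-L)=0$, $F(L)=1$, $B$ maps $\mathbb R$ into $\mathcal B$, and

$$
\|F\|_{C^s}\le L,\qquad \|B\|_{C^s}\le L,\qquad 1+\mathbf x^\top B'\ge 1/L\quad\text{for all }\mathbf x\in\mathcal X.\tag{3}
$$

Here $C^s$ is the Hölder space on $\mathbb R$; for integer $s$, the derivative of order $s-1$ is Lipschitz. The last condition prevents crossing. Every member of $\Theta$ satisfies Assumption 2 and has a conditional density $f_\beta(y\mid\mathbf x)$.

**Assumption 4.** The covariate has a positive $C^\infty$ density $f$ on $\mathcal X$. There is a finite family $\mathcal T$ of bounded functions $t$, each with $m_t\in C^\infty(\mathcal X)$, whose linear span contains:

i. the constant $1$ and the functions $t_1,\dots,t_J$ of Assumption 3;

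ii. for each $\mathbf v$ in a set $\mathcal V$ of $d+1$ affinely independent vertices of $\mathcal X$, a function $t_{\mathbf v}$ whose conditional mean is $1$ at $\mathbf v$ and $0$ at every other vertex.

For a finite-valued surrogate, $\mathcal T$ can consist of the indicators of its values.

### 3.2 The Estimator

Define the weighted response densities

$$
p_{t,\beta}(y)=\int t(\mathbf w)f_\beta(y\mid\mathbf x)\,dG(\mathbf x,\mathbf w).
$$

Let $\hat p_{t,\beta}$ be the same quantity computed from a working law $\hat G$, with $\mathbf x\in\mathcal X$. The working law may be estimated, and we take $\hat G=G$ when $G$ is known. Let $K$ be a smooth, compactly supported kernel of order greater than $s+d$.

*Step 1.* From independent observations $(y_i,\mathbf w_i)$, $i\le n$, and with $h=n^{-1/(2s+2d-1)}$, compute for each $t\in\mathcal T$
$$\hat p_t(y)=(nh)^{-1}\sum_{i=1}^nt(\mathbf w_i)K\{(y-y_i)/h\}.$$

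*Step 2.* Let $\hat\beta$ minimize $\sum_{t\in\mathcal T}\|\hat p_t-\hat p_{t,\beta}\|_1$ to within $1/n$.

For measurability, the minimization runs over a fixed countable subset of $\Theta$ that is dense for the distance
$$D(\beta,\tilde\beta)=\sum_{t\in\mathcal T}\|p_{t,\beta}-p_{t,\tilde\beta}\|_1 .$$

## 4. ASYMPTOTIC PROPERTIES

We use the loss $\|\beta-\tilde\beta\|_1=\int_0^1|\beta(\tau)-\tilde\beta(\tau)|\,d\tau$. Constants $c$ and $C$ may depend on $G$, $\mathcal B$, $\mathcal T$, $K$, $s$ and $L$, but not on $\beta$ or $n$. The lower bound needs one more condition.

**Assumption 5.** The surrogate has a conditional density $p(\mathbf w\mid\mathbf x)$ with respect to a $\sigma$-finite measure, and this density is $C^\infty$ in $\mathbf x$. With $\bar p(\mathbf w)=\max_{|\alpha|\le d}\sup_{\mathbf x\in\mathcal X}|\partial_{\mathbf x}^\alpha p(\mathbf w\mid\mathbf x)|$,
$$\int \frac{\bar p(\mathbf w)^2}{\inf_{\mathbf x\in\mathcal X}p(\mathbf w\mid\mathbf x)}\,d\mathbf w<\infty .$$

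**Remark 4.** Assumption 5 holds for finite-valued surrogates with smooth positive probabilities. It also holds for additive normal errors with any nonsingular covariance matrix.

**Theorem 3.** *Under Assumptions 3 and 4, all $\beta,\tilde\beta\in\Theta$ satisfy*
$$\|\beta-\tilde\beta\|_1\le C\,D(\beta,\tilde\beta)^{s/(s+d-1)}.$$

**Theorem 4.** *(a) Under Assumptions 3 and 4, for every $\beta\in\Theta$,*
$$E\|\hat\beta-\beta\|_1\le C\Big\{n^{-s/(2s+2d-1)}+\big(E\|\hat G-G\|_{TV}\big)^{s/(s+d-1)}\Big\}.$$

*(b) Let $\mathbf x$ have a positive $C^\infty$ density on $\mathcal X$, let Assumption 5 hold, and let $L$ be sufficiently large. Then, for each coordinate $\beta_k$ of $\beta$ and all large $n$,*
$$\inf_{\check\beta_k}\ \sup_{\beta\in\Theta}E\|\check\beta_k-\beta_k\|_1\ge c\,n^{-s/(2s+2d-1)},$$
*where the infimum is over all estimators, which may use $G$.*

**Remark 5.** Estimating $G$ at rate $n^{-1/2}$ in total variation does not affect the rate. For $d=1$, the error caused by a misspecified $G$ is at most proportional to the misspecification.

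**Remark 6.** In nonparametric regression, normal measurement errors give logarithmic rates (Fan and Truong 1993). Here the jump of the covariate density at the boundary sets the rate, as in uniform deconvolution (Groeneboom and Jongbloed 2003). Wei and Carroll (2009) state a root-$n$ rate for splines with fixed knots, and Li, Ma, and Wang (2026) report one under their conditions. Part (b) shows that no such rate holds uniformly over $\Theta$ in integrated loss.

## 5. EXAMPLES

### 5.1 Continuous Measurements

Let $\mathbf w=\mathbf x+\mathbf u$, where $\mathbf u$ is independent of $\mathbf x$ and has any known law. Its characteristic function does not vanish near zero. Sines and cosines of $\mathbf w$ therefore produce, as conditional means, all real trigonometric polynomials in $\mathbf x$ with small frequencies.

These polynomials can interpolate any values at the vertices together with any gradient at $\mathbf 0$. Otherwise a nonzero distribution with finite support would have a Fourier transform vanishing on an open set. Hence Assumption 3 and the conditions on $\mathcal T$ in Assumption 4 hold.

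### 5.2 One Bit per Covariate

Let $w_1,\dots,w_d$ be binary and conditionally independent, with $\mathrm{pr}(w_i=1\mid\mathbf x)=\pi_i(x_i)$. Suppose that each $\pi_i$ is smooth, $\pi_i'(0)\ne0$ and $\pi_i(0)\ne\pi_i(1)$. The required functions are

$$
t_j=\frac{w_j-\pi_j(0)}{\pi_j'(0)},\qquad
t_{\mathbf v}=\prod_{i=1}^d\frac{w_i-\pi_i(1-v_i)}{\pi_i(v_i)-\pi_i(1-v_i)} .
$$

Combining the two examples with Theorem 4 gives the following.

**Corollary 1.** *Let $\mathbf x$ have a known positive $C^\infty$ density on $\mathcal X$, and let $L$ be sufficiently large. Let the errors $u_i$ be independent normal variables with known positive variances, independent of $\mathbf x$. The minimax rate over $\Theta$ is $n^{-s/(2s+2d-1)}$ when $\mathbf x+\mathbf u$ is recorded. It is the same when only the indicators $I(x_i+u_i>c_i)$ are recorded, for any fixed known thresholds $c_i$.*

Even $d+2$ values can attain this rate. Let $\mathcal V$ consist of $\mathbf 0$ and the unit vectors. Let the surrogate equal $\mathbf v\in\mathcal V$ with probability $\{1+\prod_ix_i^{v_i}(1-x_i)^{1-v_i}\}/(d+3)$, and take one further value otherwise. Then $t_{\mathbf v}=(d+3)I(\mathbf w=\mathbf v)-1$ satisfies Assumption 4(ii), and the $t_{\mathbf v}$ for unit vectors $\mathbf v$ satisfy Assumption 3.

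### 5.3 One Noisy Total

Suppose that only $w=x_1+\dots+x_d+u$ is recorded, where $u$ is independent of $\mathbf x$ with known law. Suppose also that the intervals $[b_i^-,b_i^+]$ are disjoint. Trigonometric test functions give $H_j=(x_1+\dots+x_d)^j$ for $j\le d$, by a Vandermonde argument.

The $\Lambda_j$ are then the first $d$ moments of $\sum_iZ_i/b_i$, whose cumulants are $(j-1)!\sum_ib_i^{-j}$. These power sums determine the distinct, ordered numbers $1/b_i$, with nonsingular Jacobian. So Assumption 3 holds. Under Assumptions 1 and 2, one scalar measurement identifies all $d$ slope functions.

## 6. DISCUSSION

Linearity at every level does more than supply a conditional density for imputation. Under our conditions it replaces completeness of the surrogate by a rank condition at one point, and it makes a dichotomized measurement as good as the original in rate, though not necessarily in the constant.

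Several limitations should be kept in mind. Identification is necessary for the joint equations of Wei and Carroll to have a unique root, but we do not prove that it is sufficient. Our estimator requires a nonconvex minimization, and we have not studied it numerically. The constant in Theorem 3 comes from a compactness argument and is not explicit. Except in Theorem 2, the slopes must stay away from zero. For $d\ge2$, we have not shown that fewer than $d+1$ values must fail on a bounded support. Theorem 2 concerns one covariate law and gives no rate.

## APPENDIX

Let $\mu$ be the law of $\beta(U)$, and put $\omega(\mathbf b)=1/(b_1\cdots b_d)$. Set $t_0=H_0=\Lambda_0=1$ and $q_0=0$. For $0\le j\le J$ and $\psi\in C_c^\infty(\mathbb R)$, define

$$\varphi_{j,\psi}(a,\mathbf b)=E\{m_j(\mathbf x)\psi(a+\mathbf b^\top\mathbf x)\}.$$

Then $E\{t_j(\mathbf w)\psi(y)\}=\int\varphi_{j,\psi}\,d\mu$. Given two maps $B,\tilde B:\mathbb R\to\mathcal B$, write

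$$\bar\nabla\varphi(a)=\int_0^1\nabla_{\mathbf b}\varphi\{a,\theta B(a)+(1-\theta)\tilde B(a)\}\,d\theta .$$

For two models, $\rho=\mu-\tilde\mu$ acts on functions by

$$
\rho\varphi=\int\varphi\{a,B(a)\}\,d(\nu-\tilde\nu)+\int\bar\nabla\varphi^\top(B-\tilde B)\,d\tilde\nu.\tag{A.1}
$$

We call a vector measure $\kappa$ *aligned* if $(B-\tilde B)_i\kappa_k=(B-\tilde B)_k\kappa_i$ for all $i,k$. The first lemma covers both (A.1) and its normalized limits.

### Lemma A.1

*Let Assumptions 1 and 3 hold. Let $B,\tilde B$ be Borel, let $\kappa$ be a finite aligned measure, and set*
$$T\varphi=\langle\lambda,\varphi\{\cdot,B(\cdot)\}\rangle+\int\bar\nabla\varphi^\top d\kappa .$$
*Suppose that either (i) $\lambda$ is a finite signed measure, or (ii) $B$ is $C^1$ and $\lambda$ is the distributional derivative of a compactly supported finite signed measure $\eta$. Suppose also that $\lambda$ and $\kappa$ vanish on some left half-line.*

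*If $T\varphi_{j,\psi}=0$ for all $j$ and all $\psi\in C_c^\infty(-\infty,y_0)$, then $\lambda$ and $\kappa$ vanish on $(-\infty,y_0)$.*

**Proof.** Let $(-\infty,a^*)$ be the largest open half-line on which both vanish, and suppose that $a^*<y_0$. Put $\delta=r\min_ib_i^-$, $y_1=\min(y_0,a^*+\delta/2)$ and $W=(-\infty,y_1)$.

Weight the law of $\mathbf x$ by $m_j$ and take its image under $\mathbf x\mapsto\mathbf b^\top\mathbf x$. On $[0,\delta]$ this image has density

$$
k_j(z;\mathbf b)=z^{d-1}\omega(\mathbf b)\int(m_jf)(z\xi_1/b_1,\dots,z\xi_d/b_d)\,d\xi .
$$

The integral is over $\{\xi\ge0,\sum_i\xi_i=1\}$, with $d\xi=d\xi_1\cdots d\xi_{d-1}$, and is a point evaluation if $d=1$. The function $k_j$ is smooth on $[0,\delta]\times\mathcal B$.

Put $N_j=d+q_j$ and $c_j=f(\mathbf 0)\omega\Lambda_j$. Homogeneity gives $\Lambda_j(\mathbf b)=(N_j-1)!\int H_j(\xi_1/b_1,\dots,\xi_d/b_d)\,d\xi$, so

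$$k_j(z;\mathbf b)=c_j(\mathbf b)\frac{z^{N_j-1}}{(N_j-1)!}+O(z^{N_j}).$$

For $\psi\in C_c^\infty(W)$ and $a>a^*-\delta/2$, integrating by parts $N_j$ times yields

$$
(-1)^{N_j}\varphi_{j,\psi^{(N_j)}}(a,\mathbf b)=c_j(\mathbf b)\psi(a)+\int_{a<y<y_1}\psi(y)\ell_j(y-a;\mathbf b)\,dy,\tag{A.2}
$$

where $\ell_j=\partial_z^{N_j}k_j$. By hypothesis, $T$ annihilates this function.

We first reduce case (ii) to case (i). There $\eta$ also vanishes on $(-\infty,a^*)$, because its support is compact. Apply $T$ to (A.2) with $j=0$. Every term except $-\int\psi'c_0(B)\,d\eta$ is bounded by $C\|\psi\|_\infty$, so this term is as well. Hence $c_0(B)\eta$ is a function of bounded variation on $W$. Since $c_0(B)$ is positive and $C^1$, so is $\eta$. Thus $\lambda$ is a finite measure on $W$.

Now define, on $W$,
$$\Xi_j=c_j(B)\lambda+(\bar\nabla c_j)^\top\kappa,\qquad V(y)=(|\lambda|+|\kappa|)(-\infty,y].$$
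The functions $\ell_j$ and $\nabla_{\mathbf b}\ell_j$ are bounded. Applying $T$ to (A.2) and using Fubini's theorem gives $|\int\psi\,d\Xi_j|\le C\int|\psi|V\,dy$. Therefore

$$
|\Xi_j|(dy)\le CV(y)\,dy\quad\text{on }W.\tag{A.3}
$$

Where $B\ne\tilde B$, alignment lets us write $\kappa=(B-\tilde B)\zeta$ with $\zeta$ scalar. Direct substitution gives

$$
\Xi_j-\Lambda_j(B)\Xi_0=
\begin{cases}
c_0(\tilde B)\{\Lambda_j(B)-\Lambda_j(\tilde B)\}\zeta,&B\ne\tilde B,\\
c_0(B)\nabla\Lambda_j(B)^\top\kappa,&B=\tilde B.
\end{cases}
$$

Assumption 3 implies that the Jacobian of $\Lambda$ is also bounded below on $\mathcal B$. In both cases, then, $|\kappa|\le C\sum_j|\Xi_j|$. The definition of $\Xi_0$ gives the same bound for $|\lambda|$. By (A.3),

$$
V(y)\le C\int_{-\infty}^yV(z)\,dz,\qquad y\in W.\tag{A.4}
$$

Since $V=0$ to the left of $a^*$, Gronwall's inequality gives $V=0$ on $W$. This contradicts $y_1>a^*$. ∎

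### Proof of Theorem 1

For (a), apply Lemma A.1(i) to (A.1), with $\lambda=\nu-\tilde\nu$ and $\kappa=(B-\tilde B)\tilde\nu$. On $(-\infty,y_0)$ we obtain $\nu=\tilde\nu$, and $B=\tilde B$ almost everywhere for this measure. This is the assertion.

For (b), the formula for $k_j$ holds for all $z\ge0$, and all its derivatives are bounded on $[0,\infty)\times\mathcal B$. Hence (A.2) holds for every $a$ with $y_1=y_0$, and (A.4) holds for all $y<y_0$. The function $e^{-Cy}\int_{-\infty}^yV$ is therefore nonincreasing. It tends to zero as $y\to-\infty$, because $V\le C'(F+\tilde F)$ decays faster than any exponential. Thus $V=0$. ∎

### Proof of Theorem 2

Take two models in the class with the same law of $y$. The function

$$\Phi(z)=\int_0^1\frac{e^{a(\tau)/z}}{z-b(\tau)}\,d\tau$$

is holomorphic off the real axis. At $z=1/(i\theta)$ we have $z\Phi(z)=Ee^{i\theta y}$. So $\Phi$ is the same for both models, in both half-planes.

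Let $\Gamma$ be the measure on $\mathbb R\setminus\{0\}$ that is the image of $e^{a(\tau)/b(\tau)}d\tau$ under $b$. It is finite on $\{|b|>\epsilon\}$ for every $\epsilon>0$. When $|z|,|b|>\epsilon$,

$$\left|\frac{e^{a/z}-e^{a/b}}{z-b}\right|\le\epsilon^{-2}|a|e^{|a|/\epsilon},$$

and the right side is integrable in $\tau$. The levels with $|b|\le\epsilon$ contribute to $\Phi$ a function holomorphic on $\{|z|>\epsilon\}$. It follows that
$$\Phi(z)-\int_{|b|>\epsilon}\frac{\Gamma(db)}{z-b}$$
extends holomorphically to $\{|z|>\epsilon\}$. Stieltjes inversion now shows that the two models have the same $\Gamma$.

Suppose that $\Gamma(0,\infty)>0$. The levels with positive slope form an interval ending at $1$. Reparametrize them by
$$\sigma=\int_\tau^1e^{a/b}\,d\tau'\in(0,\Gamma(0,\infty)).$$
The slope $b^\circ(\sigma)$ is nonincreasing, and the set where it exceeds $c>0$ has length $\Gamma(c,\infty)$. It is therefore the same almost everywhere in both models. The intercepts $a^\circ$ and $\tilde a^\circ$ are strictly decreasing. In the first model these levels contribute

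$$
\int I\{a^\circ(\sigma)<y\}\,\frac{e^{-y/b^\circ(\sigma)}}{b^\circ(\sigma)}\,d\sigma\tag{A.5}
$$

to the density of the response, and likewise in the second.

Let $a_+=\inf a^\circ$, and assume by symmetry that $\inf\tilde a^\circ\le a_+$. In either model, levels with nonpositive slope give responses at most $a_+$. So the two versions of (A.5) are finite and equal for almost every $y>a_+$.

The sets $\{a^\circ<y\}$ and $\{\tilde a^\circ<y\}$ are final subintervals of the same interval, so they are nested. The weight in (A.5) is positive, so the two sets agree up to a null set. Using a countable dense set of such $y$, we get $a^\circ=\max(\tilde a^\circ,a_+)$ almost everywhere. Strict monotonicity gives $a^\circ>a_+$, and hence $a^\circ=\tilde a^\circ$.

Since $|d\tau|=e^{-a^\circ/b^\circ}|d\sigma|$, the measures $\mu$ and $\tilde\mu$ agree on $\{b>0\}$. This is trivially true if $\Gamma(0,\infty)=0$. Applying the same argument to $-y$, whose coefficients are $-\beta(1-\tau)$, gives agreement on $\{b<0\}$. What remains of the law of $y$ is the law of the intercept on $\{b=0\}$. Thus $\mu=\tilde\mu$. Finally, $a$ and $b$ are the quantile functions of the marginals of $\mu$. ∎

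In the rest of the Appendix, $\beta\in\Theta$ and $\mathcal R=[-L,L]\times\mathcal B$. We fix a bounded interval $\mathcal I$ containing all possible responses in its interior, and put

$$S(y,\mathbf x)=\int_0^1I\{a(\tau)+\mathbf b(\tau)^\top\mathbf x\le y\}\,\omega\{\mathbf b(\tau)\}\,d\tau .$$

The prefix $\Delta$ denotes the difference between two models.

### Lemma A.2

*For $g\in C^\infty(\mathcal X)$, let $p_g(y)=\int f_\beta(y\mid\mathbf x)g(\mathbf x)\,d\mathbf x$, and let $\gamma_g$ be the distributional derivative $\partial_1\cdots\partial_d(gI_{\mathcal X})$. Then $\gamma_g$ is a signed measure with $\|\gamma_g\|_{TV}\le C\max_{|\alpha|\le d}\|\partial^\alpha g\|_\infty$. It has an atom of mass $(-1)^{v_1+\dots+v_d}g(\mathbf v)$ at each vertex $\mathbf v$. The remainder $\gamma_g^c$ is a sum of measures with bounded densities on faces of positive dimension. Moreover,*

$$
p_g^{(d-1)}(y)=\int S(y,\mathbf x)\,\gamma_g(d\mathbf x),\tag{A.6}
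$$

*and $p_g$ is bounded in $C^{s+d-1}$, uniformly over $\Theta$.*

**Proof.** The description of $\gamma_g$ follows from the product rule, since $I_{[0,1]}'=\delta_0-\delta_1$. For $\psi\in C_c^\infty(\mathbb R)$,
$$\psi^{(d)}(a+\mathbf b^\top\mathbf x)=\omega(\mathbf b)\,\partial_1\cdots\partial_d\{\psi(a+\mathbf b^\top\mathbf x)\}.$$
Integrating against $g\,d\mathbf x\,d\mu$ gives $p_g^{(d)}=\int\partial_yS\,d\gamma_g$ in the sense of distributions. Both sides of (A.6) vanish for $y<-L$, so (A.6) follows.

Let $A_{\mathbf x}$ be the inverse of $a\mapsto a+\mathbf x^\top B(a)$. Then $S(y,\mathbf x)=S\{A_{\mathbf x}(y),\mathbf 0\}$, and $\partial_yS(\cdot,\mathbf 0)=\omega(B)F'$. By (3), $S(\cdot,\mathbf x)$ is uniformly bounded in $C^s$. The last assertion follows from (A.6), because $p_g$ is supported in $\mathcal I$. ∎

Note that $p_{t,\beta}=p_g$ with $g=m_tf$.

### Lemma A.3

*Under Assumption 4, there is a family $\mathcal F$, relatively compact in $C^1(\mathcal R)$, such that all $\beta,\tilde\beta\in\Theta$ satisfy*
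$$\|\beta-\tilde\beta\|_1\le C\sum_{t\in\mathcal T}\|\Delta p_t^{(d-1)}\|_1+C\sup_{\varphi\in\mathcal F}|\rho\varphi| .$$

**Proof.** For $\mathbf v\in\mathcal V$, take $g=m_{t_{\mathbf v}}f$. The only atom of $\gamma_g$ is at $\mathbf v$, so (A.6) gives

$$
\pm f(\mathbf v)\,\Delta S(y,\mathbf v)=\Delta p_g^{(d-1)}(y)-\int\Delta S(y,\mathbf x)\,\gamma_g^c(d\mathbf x).\tag{A.7}
$$

The $L^1(\mathcal I)$ norm of the last term is the supremum of $|\rho\varphi|$ over the functions

$$\varphi(a,\mathbf b)=\omega(\mathbf b)\int\Psi(a+\mathbf b^\top\mathbf x)\,\gamma_g^c(d\mathbf x),\qquad\Psi(z)=\int_z^\infty\psi,$$

where $\psi$ is continuous, supported in $\mathcal I$, and bounded by one.

The gradient of the integral over $\mathbf x$ is $-\int\psi(y)\,n(y;a,\mathbf b)\,dy$. Here $n$ is the density of the image of $(1,\mathbf x)\gamma_g^c$ under $\mathbf x\mapsto a+\mathbf b^\top\mathbf x$. This density exists because each face has a free coordinate and every $b_i$ is positive. It is continuous in $(a,\mathbf b)$ as an element of $L^1$. Indeed, after fixing all but one free coordinate, this is the $L^1$ continuity of translations and dilations, and dominated convergence handles the other coordinates.

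The functions $\varphi$ and their gradients are thus bounded and equicontinuous. Let $\mathcal F$ consist of these functions, for all $\mathbf v\in\mathcal V$, together with $\omega$. By (A.7), it remains to show that

$$
\|\beta-\tilde\beta\|_1\le C\sum_{\mathbf v\in\mathcal V}\|\Delta S(\cdot,\mathbf v)\|_{L^1(\mathcal I)}+C|\rho\omega|.\tag{A.8}
$$

Reparametrize each curve by $\sigma=\int_0^\tau\omega(\mathbf b)$. This gives $\beta^\circ$ on $(0,\Omega)$ and $\tilde\beta^\circ$ on $(0,\tilde\Omega)$, with $\Omega-\tilde\Omega=\rho\omega$. Assume that $\Omega\le\tilde\Omega$. The nondecreasing function $Q^\circ_{\mathbf v}=a^\circ+\mathbf v^\top\mathbf b^\circ$ has generalized inverse $S(\cdot,\mathbf v)$. Computing the area between two graphs in both directions gives

$$\int_0^\Omega|Q^\circ_{\mathbf v}-\tilde Q^\circ_{\mathbf v}|\,d\sigma=\int_{\mathcal I}\big|S(y,\mathbf v)-\min\{\tilde S(y,\mathbf v),\Omega\}\big|\,dy\le\|\Delta S(\cdot,\mathbf v)\|_{L^1(\mathcal I)} .$$

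Since $\mathcal V$ is affinely independent, $\int_0^\Omega|\beta^\circ-\tilde\beta^\circ|$ is bounded by the first term on the right of (A.8).

Now let $\chi$ be 1-Lipschitz with $\chi(0)=0$. The function $\chi(a+\mathbf b^\top\mathbf v)/\omega(\mathbf b)$ is bounded and Lipschitz on $\mathcal R$, uniformly in $\chi$. Changing variables to $\sigma$,

$$|\rho\{\chi(a+\mathbf b^\top\mathbf v)\}|\le C\int_0^\Omega|\beta^\circ-\tilde\beta^\circ|\,d\sigma+C|\Omega-\tilde\Omega| .$$

By Kantorovich duality on the line, the supremum of the left side over $\chi$ is $\|\Delta a+\mathbf v^\top\Delta\mathbf b\|_1$. Summing over $\mathcal V$ and using affine independence again proves (A.8). ∎

### Proof of Theorem 3

We first show that

$$
\|\beta-\tilde\beta\|_1\le C\sum_{t\in\mathcal T}\big(\|\Delta p_t\|_1+\|\Delta p_t^{(d-1)}\|_1\big).\tag{A.9}
$$

The argument combines compactness with uniqueness, a familiar device in inverse problems (see, for example, Stefanov and Uhlmann 2009).

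If (A.9) fails, there are pairs $\beta_n,\tilde\beta_n$ with $M_n=\|\beta_n-\tilde\beta_n\|_1>0$ for which the sum in (A.9) is $o(M_n)$. Define measures on $[-L,L]$ by

$$\eta_n(da)=M_n^{-1}(F_n-\tilde F_n)(a)\,da,\qquad\kappa_n=M_n^{-1}(B_n-\tilde B_n)\tilde\nu_n .$$

Their total variations are bounded, because $\|F_n-\tilde F_n\|_1=\|a_n-\tilde a_n\|_1$ and
$$|B_n(\tilde a_n)-\tilde B_n(\tilde a_n)|\le C|a_n-\tilde a_n|+|\mathbf b_n-\tilde{\mathbf b}_n|.$$

Pass to a subsequence along which $\eta_n\to\eta$ and $\kappa_n\to\kappa$ weakly, while $B_n\to B$ and $\tilde B_n\to\tilde B$ in $C^1$ on compact sets. The latter is possible because $s>1$. The identities defining alignment pass to the limit, so $\kappa$ is aligned.

By (A.1) and an integration by parts, $T_n=\rho_n/M_n$ satisfies

$$T_n\varphi=-\int\frac{d}{da}\varphi\{a,B_n(a)\}\,\eta_n(da)+\int\bar\nabla_n\varphi^\top d\kappa_n,$$

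where $\bar\nabla_n$ is formed with $B_n$ and $\tilde B_n$. The $T_n$ are therefore uniformly bounded on $C^1(\mathcal R)$. They converge pointwise to a functional $T$ of the form in Lemma A.1(ii).

By Assumption 4(i), $|T_n\varphi_{j,\psi}|\le C\|\psi\|_\infty D(\beta_n,\tilde\beta_n)/M_n\to0$. Lemma A.1 with $y_0=\infty$ then gives $T=0$. A bounded, pointwise convergent sequence of linear functionals converges uniformly on relatively compact sets, so $\sup_{\mathcal F}|T_n\varphi|\to0$. Dividing the inequality of Lemma A.3 by $M_n$ gives $1\le o(1)$. This contradiction proves (A.9).

By Lemma A.2, $\Delta p_t$ is bounded in $C^{s+d-1}$ and supported in $\mathcal I$. Comparing $\Delta p_t^{(d-1)}$ with its convolution with $K$ at any bandwidth $h\le1$ gives
$$\|\Delta p_t^{(d-1)}\|_1\le Ch^{1-d}\|\Delta p_t\|_1+Ch^s .$$
If $D=0$, the theorem follows directly from (A.9). Otherwise take $h=\min(1,D)^{1/(s+d-1)}$ and use (A.9), noting that $D$ is bounded. ∎

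### Proof of Theorem 4(a)

By Lemma A.2, the integrated absolute bias of $\hat p_t$ is $O(h^{s+d-1})$. Its integrated variance is $O\{(nh)^{-1}\}$, and its support is bounded. Hence
$$E\|\hat p_t-p_{t,\beta}\|_1\le Cn^{-(s+d-1)/(2s+2d-1)}.$$

For every $\beta'\in\Theta$ we also have $\|\hat p_{t,\beta'}-p_{t,\beta'}\|_1\le C\|\hat G-G\|_{TV}$. The definition of $\hat\beta$ and the triangle inequality give

$$D(\hat\beta,\beta)\le2\sum_{t\in\mathcal T}\|\hat p_t-p_{t,\beta}\|_1+C\|\hat G-G\|_{TV}+n^{-1}.$$

Theorem 3 and Jensen's inequality complete the proof. ∎

### Proof of Theorem 4(b)

Choose $\mathbf b^0$ in the interior of $\mathcal B$ and a small $\epsilon_0>0$. Let $B(a)=\mathbf b^0+\epsilon_0a\mathbf 1$ on $[-1,1]$. Extend it to a smooth, coordinatewise nondecreasing map into $\mathcal B$ that is constant for $a\le-2$ and for $a\ge2$. Let $F_0$ be a smooth distribution function on $[-1,1]$ with $F_0'\ge1/2$ on $[-1/2,1/2]$. Take $L$ large enough that (3) holds with $\|F_0\|_{C^s}\le L-1$.

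Let $m=\lceil n^{1/(2s+2d-1)}\rceil$, $h=1/(4m)$ and $a_k=(k-1)h$. Fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\theta\in\{0,1\}^m$, keep $B$ fixed and set

$$F_\theta'(a)=F_0'(a)+\frac{\epsilon h^{s-1}}{\omega\{B(a)\}}\sum_{k=1}^m\theta_k\,\psi^{(d)}\Big(\frac{a-a_k}{h}\Big).$$

On $[-1,1]$ the function $1/\omega(B)$ is a polynomial of degree $d$. Integrating by parts $d$ times and using $\int\psi=0$ shows that each perturbation has integral zero. For small fixed $\epsilon$, every $(F_\theta,B)$ therefore defines a member of $\Theta$, with $F_\theta'\ge1/4$ on $[-1/2,1/2]$.

*Separation.* Changing $\theta_k$ changes $F_\theta$ only on $[a_k,a_k+h]$. Up to sign, the change is
$$\epsilon h^s\big[\psi^{(d-1)}\{(a-a_k)/h\}/\omega\{B(a_k)\}+O(h)\big].$$
So, for large $n$, $\|a_\theta-a_{\theta'}\|_1=\|F_\theta-F_{\theta'}\|_1$ is at least $ch^{s+1}$ times the Hamming distance between $\theta$ and $\theta'$. The same holds for each slope, since its difference is $\epsilon_0(a_\theta-a_{\theta'})$.

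*Closeness.* Let $\theta$ and $\theta'$ differ only in coordinate $k$, with $\theta_k=1$. Put $e_{\mathbf x}=1+\epsilon_0\mathbf 1^\top\mathbf x$ and $\bar A_{\mathbf x}(y)=(y-\mathbf x^\top\mathbf b^0)/e_{\mathbf x}$. Then
$$\Delta S(y,\mathbf x)=\epsilon h^s\psi^{(d-1)}\big[\{\bar A_{\mathbf x}(y)-a_k\}/h\big].$$

The joint density $p_\theta(y,\mathbf w)$ equals $p_g(y)$ with $g=f\,p(\mathbf w\mid\cdot)$. Integrating (A.6) $d-1$ times gives

$$\Delta p(y,\mathbf w)=\epsilon h^{s+d-1}\int e_{\mathbf x}^{\,d-1}\,\psi\Big\{\frac{\bar A_{\mathbf x}(y)-a_k}{h}\Big\}\,\gamma_g(d\mathbf x).$$

By Minkowski's inequality, $\int\Delta p(y,\mathbf w)^2\,dy\le Ch^{2s+2d-1}\bar p(\mathbf w)^2$.

If $\Delta p(y,\mathbf w)\ne0$, then $\bar A_{\mathbf x}(y)\in[0,1/4]$ for some $\mathbf x\in\mathcal X$. For all $\mathbf x'\in\mathcal X$ within a fixed distance of this point, $|\bar A_{\mathbf x'}(y)|\le1/2$. The conditional density of the response at such $\mathbf x'$ is $F_\theta'\{\bar A_{\mathbf x'}(y)\}/e_{\mathbf x'}\ge c$. Hence $p_\theta(y,\mathbf w)\ge c\inf_{\mathbf x}p(\mathbf w\mid\mathbf x)$.

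By Assumption 5, the chi-squared divergence between neighboring models is at most $Ch^{2s+2d-1}\le C/n$. The affinity $\|P_\theta^n\wedge P_{\theta'}^n\|$ between their samples is thus bounded away from zero.

Assouad's lemma (van der Vaart 1998, Lemma 24.3) states that if a metric loss is at least $\alpha$ times the Hamming distance on $\{0,1\}^m$, then the maximal risk is at least $\alpha m/4$ times the smallest affinity between neighbors. With $\alpha=ch^{s+1}$, the resulting bound is of order $mh^{s+1}\asymp n^{-s/(2s+2d-1)}$. ∎
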